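# The Price of Preference Ambiguity in Multistage Spectral Risk Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a decision maker's (DM's) spectral risk preference is random or ambiguous, multistage models replace it by an average or a worst case. We ask how much must be lost relative to knowing it. For linear programs with horizon $T$ whose cost-to-go functions have bounded oscillation, we construct one policy whose nested risk is within $O(T^{3/5})$ of the optimum for all risk spectra below a given bound, at every node of the scenario tree. The guarantee does not depend on the dimension or the number of scenarios, and the exponent is optimal. Averaged and worst-case models can lose order $T$. Up to a logarithmic factor, the optimal rate is attained in one pass over the horizon, by solving short distributionally robust programs whose penalized moment conditions are updated from observed outcomes. We also find the sharp dependence on the bound of the spectra and on the number of preference changes. For law invariant coherent risk measures the price has exact order $T/(\ln T)^2$. For asset allocation with transaction costs, the worst-case fraction of the optimal value that one policy can guarantee to all spectra is $\exp(-\Theta(T^{1/3}))$.

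## 1 Introduction

A spectral risk measure (SRM) [1] weights the quantiles of a loss by a function, the risk spectrum, which expresses the DM's attitude to risk. Guigues and Römisch [11] and Philpott et al. [17] brought SRMs into multistage linear programming. Since the spectrum is rarely known, preference robust models optimize against the worst plausible preference; see [9, 21] for one stage and [16] for multistage utility models. Li et al. [14] instead randomize the spectrum and take the average randomized SRM (ARSRM).

Wu, Xu and Zheng [22] nest ARSRMs over the stages to obtain the MARSRM model. They also give a distributionally robust version, DR-MARSRM, in which only moments of the random preference are known, and they solve both by dual dynamic programming. They leave open whether the moment conditions can be updated between stages, and how to treat general law invariant coherent risk measures (LICRMs). They also set aside the holistic problem, in which the worst case is taken once for the whole horizon.

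All of these models substitute a surrogate for the true preference. In this paper we measure a policy by the true preference itself. Its *regret* is its nested risk minus the least nested risk attainable when the preference is known. The *price of preference ambiguity* is the smallest regret that one policy can guarantee over a class of preferences. Minimax regret is an established criterion in one-stage preference elicitation [4].

One might expect this price to grow linearly with the horizon, because the policy receives no feedback from the DM. It does not. A nested risk is an expected cost under a worst-case law, and different spectra select different laws. A history-dependent policy can therefore be bold on the paths that matter to one DM and cautious on those that matter to another. The contributions are as follows.

- **Sharp rate.** Suppose the spectra are bounded by $\kappa$, the preference changes fewer than $m$ times, and the cost-to-go functions have oscillation at most $H$. For $m(\ln\kappa)^3\le T$, the worst-case price is
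$$\Theta\big(H\,m^{2/5}(\ln\kappa)^{1/5}\,T^{3/5}\big)$$
with absolute constants (Theorems 4.1 and 4.2). The lower bound persists if the DM first answers $cT^{1/5}$ arbitrary yes/no questions.

- **Computational method.** The direct approach involves $\exp(\Theta(T^{1/5}))$ candidate spectra. We replace them by $O(T)$ moment conditions and exploit the convexity of the optimal value in the penalties on these conditions. The resulting policy solves one program for each block of at most $\lceil T^{2/5}\rceil$ stages, and loses only a factor $(\ln T)^{2/5}$.

- **Coherent preferences.** For LICRMs with fixed $\kappa$, the price is $\Theta(HT/(\ln T)^2)$ (Theorems 4.1 and 4.3). It remains sublinear, but no power of $T$ can be saved.

- **Application.** The asset allocation model of [22] has no horizon-free bound $H$. There we prove a sharp multiplicative guarantee (Theorem 5.1).

The principle that online learning can cope with an unknown robust model is not new. The closest work is by Appel and Kosoy [2], who bound regret against an unknown set-valued model over repeated rounds, including robust linear bandits and tabular robust decision processes. Wang and Si [20] show that no-regret policies are optimal for finite non-rectangular average-reward robust processes. We are not aware of earlier rates for classes of nested spectral or coherent risk measures. Our weight update combines the Prod rule [6] with fixed share [12]. Its analysis uses testing by betting [18] and the sparse-target idea of Winnow [15]. The lower bounds use Assouad's hypercube method [19].

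Section 2 gives finite descriptions of classes of risk measures. Section 3 presents the model, the policy and a general regret bound. Section 4 derives the sharp rates, Section 5 treats asset allocation, and Section 6 concludes.

We write $[N]=\{1,\dots,N\}$, $ab$ for a scalar product, $a_+=\max\{a,0\}$, and $\operatorname{osc}Y=\max Y-\min Y$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $\kappa\ge4$ and $L=\ln\kappa$.

## 2 Spectral Risk Measures and Their Finite Descriptions

### 2.1 Distortions and Randomization

Let $(\Xi,p)$ be a finite probability space with $p>0$, and let $\Delta$ be the set of probability vectors on $\Xi$. A coherent risk measure has the dual representation
$$\rho(Y)=\max_{q\in\mathcal U(\rho)}qY,\qquad \mathcal U(\rho)=\{q\in\Delta: qZ\le\rho(Z)\text{ for all }Z\}.\tag{2.1}$$
Our risk measures are law invariant, so each acts on every such space.

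A *distortion* is a concave nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the coherent risk measure [10]
$$\rho_g(Y)=\min Y+\int_{\min Y}^{\max Y}g\big(p(Y>y)\big)\,dy .$$
The SRM with spectrum $\sigma$ corresponds to $g(u)=\int_{1-u}^1\sigma$. Clearly
$$|\rho_g(Y)-\rho_{g'}(Y)|\le\|g-g'\|_\infty\operatorname{osc}Y.\tag{2.2}$$

Let $\mathcal G_\kappa$ consist of the distortions with $g(u)\le\kappa u$, that is, with $\sigma\le\kappa$. Define
$$\mathcal S_\kappa=\{\rho_g:g\in\mathcal G_\kappa\},\qquad \mathcal C_\kappa=\Big\{\sup_{g\in\mathcal A}\rho_g:\ \emptyset\ne\mathcal A\subset\mathcal G_\kappa\Big\}.$$
By Kusuoka's theorem [13], $\mathcal C_\kappa$ is the class of LICRMs dominated by $\mathrm{CVaR}_{1-1/\kappa}$. If a random parameter $s\sim Q$ selects $g_s\in\mathcal G_\kappa$, the ARSRM has distortion $\mathbb E_Q[g_s]$ and lies in $\mathcal S_\kappa$. Its distributionally robust version lies in $\mathcal C_\kappa$. When all scenario probabilities are at least $1/\kappa$, the bound $\kappa$ is no restriction, since $g$ may be made linear on $[0,1/\kappa]$.

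Define the *excess* of $q\in\Delta$ over $\rho$ by
$$e(q,\rho)=\max_{0\le f\le1}\{qf-\rho(f)\}\in[0,1].$$
It is convex and continuous in $q$. Rescaling $Y$ gives
$$qY\le\rho(Y)+e(q,\rho)\operatorname{osc}Y.\tag{2.3}$$
Since $qf-\rho_g(f)=\int_0^1[q(f>y)-g(p(f>y))]\,dy$ for $0\le f\le 1$, we also have
$$e(q,\rho_g)=\max_{A\subset\Xi}\{q(A)-g(p(A))\}.\tag{2.4}$$

### 2.2 Dictionaries of Risk Measures

**Definition 2.1.** Coherent risk measures $r_1,\dots,r_N$, called *tests*, form a *$(d,\varepsilon)$-dictionary* for a class $\mathcal R$ if every $\rho\in\mathcal R$ has a nonempty index set $I\subset[N]$, with $|I|\le d$, such that on every finite probability space
$$\rho\le r_i\quad(i\in I),\qquad e(q,\rho)\le\varepsilon+\max_{i\in I}e(q,r_i)\quad(q\in\Delta).\tag{2.5}$$

We use Bronshtein's theorem [5] in the following form. For all $R,\delta>0$, the concave $R$-Lipschitz functions on $[0,1]$ that vanish at $0$ can be partitioned into at most $\exp(C\sqrt{R/\delta})$ sets of uniform diameter at most $\delta$.

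**Lemma 2.1.** *For $0<\varepsilon\le1/L$, the set $\mathcal G_\kappa$ can be partitioned into at most $\exp(C\sqrt{L/\varepsilon})$ cells of uniform diameter at most $\varepsilon$.*

**Proof.** Put $\delta=\varepsilon/2$ and $n=\lceil\log_2\kappa\rceil\le3L$. First classify $g$ by the nonincreasing integers $a_k=\lfloor g(2^{-k})/\delta\rfloor$, $k\in[n+1]$. Since
$$\binom{a+b}{a}=\sum_j\binom aj\binom bj\le e^{2\sqrt{ab}},$$
there are at most $\exp(2\sqrt{(n+1)/\delta})$ classes.

Fix a class. By concavity, for $k\in[n]$ the function $u\mapsto g(2^{-k}(1+u))-g(2^{-k})$ on $[0,1]$ is Lipschitz with constant $R_k=2\delta(a_k-a_{k+1}+1)$. These constants satisfy $\sum_kR_k\le2+2n\delta\le5$. The function $u\mapsto g(2^{-n}u)$ is $1$-Lipschitz.

Apply Bronshtein's theorem to these $n+1$ pieces. This splits the class into cells of diameter at most $2\delta$. The logarithm of their number is at most
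$$C\delta^{-1/2}\Big(1+\sum_k\sqrt{R_k}\Big)\le C\delta^{-1/2}(1+\sqrt{5n}).\qquad\square$$

For $a,b\ge0$ with $a+b\ge1$, the *line test* $r_{a,b}$ is the risk measure whose distortion equals $\min\{1,a+bu\}$ for $u>0$.

**Proposition 2.1.** *Let $0<\varepsilon\le1/L$.*

*(i) $\mathcal S_\kappa$ has a $(1,\varepsilon)$-dictionary with $\ln N\le C\sqrt{L/\varepsilon}$.*

*(ii) $\mathcal S_\kappa$ has an $(11\sqrt{L/\varepsilon},\varepsilon)$-dictionary of $N\le CL/\varepsilon^2$ line tests.*

*(iii) $\mathcal C_\kappa$ has a $(1,\varepsilon)$-dictionary with $\ln N\le\exp(C\sqrt{L/\varepsilon})$.*

**Proof.** For (i), take the supremum of $\rho_g$ over each cell of Lemma 2.1. For (iii), take the supremum over each nonempty union of cells. By (2.2), every $\rho$ in the class has a test $r\ge\rho$ with $r(f)\le\rho(f)+\varepsilon$ for $0\le f\le1$. This gives (2.5).

For (ii), put $\delta=\varepsilon/8$. Use all line tests for which $a\le1+\delta$ is a multiple of $\delta$ and $1+b\le(1+\delta)(1+\kappa)$ is an integer power of $1+\delta$. There are at most $CL/\varepsilon^2$ of them.

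Fix $g\in\mathcal G_\kappa$ and let $G(u)=u+g(u)$. Its right derivative $G'$ lies in $[1,1+\kappa]$. Put $h=\sqrt{\varepsilon L}\le1$ and $\gamma=\frac14\sqrt{\varepsilon/L}$. The monotone functions $\lfloor G/\gamma\rfloor$ and $\lfloor(\ln G')/h\rfloor$ are both constant on each of at most
$$1+2/\gamma+\ln(1+\kappa)/h\le11\sqrt{L/\varepsilon}$$
intervals partitioning $[0,1)$.

Choose a point $u_j$ in the $j$th interval, and let $\ell_j\ge g$ be the right tangent to $g$ there. For $u$ in that interval,
$$\ell_j(u)-g(u)=\int_{u_j}^u\big(G'(u_j)-G'(w)\big)\,dw\le(e^h-1)|G(u)-G(u_j)|\le2h\gamma=\varepsilon/2 .$$
Write $\ell_j(u)=a+bu$ and round $a$ and $1+b$ up to the grid. On the interval, this raises the line by at most $\delta+\delta(u+\ell_j(u))\le\varepsilon/2$.

The rounded lines therefore dominate $g$, and their minimum is at most $g+\varepsilon$. Now (2.5) follows from (2.4). $\square$

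## 3 Multistage Risk Minimization with Unknown Preference

### 3.1 The Model

We use the multistage linear program of [22], with stages $t=0,\dots,T$. The data $\xi_t=(c_t,b_t,A_t,E_t)$ are observed at stage $t$, and $\xi_0$ and $x_{-1}$ are given. A *policy* $x$ chooses
$$x_t\in\mathcal X_t(x_{t-1},\xi_t)=\{y\ge0:A_ty=b_t-E_tx_{t-1}\}$$
as a function of the history $(\xi_0,\dots,\xi_t)$, and pays $c_tx_t$.

A *profile* $\boldsymbol\rho=(\rho_1,\dots,\rho_T)$ is a sequence of coherent risk measures. The nested risk of a policy and the cost-to-go functions are
$$R_t(x)=c_tx_t+\rho_{t+1}\big(R_{t+1}(x)\big),$$
$$V_t(x_{t-1},\xi_t)=\min_{y\in\mathcal X_t(x_{t-1},\xi_t)}\big\{c_ty+\rho_{t+1}(V_{t+1}(y,\cdot))\big\}.$$
Here $\rho_{t+1}$ acts on the variable $\xi_{t+1}$, and the risk terms are absent at $t=T$. Thus $V_t$ is the least nested risk of any continuation. Define
$$\operatorname{Reg}(x,\boldsymbol\rho)=\max_{t,\ \xi_0,\dots,\xi_t}\big\{R_t(x)-V_t(x_{t-1},\xi_t)\big\}.$$
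A bound on this quantity limits what the DM could gain by re-optimizing at any node.

For a class $\mathcal R$, let $\mathcal R^{(m)}$ be the set of $\mathcal R$-valued profiles that are constant on each of at most $m$ consecutive intervals of stages. We call these intervals *regimes*, and count stage $0$ in the first. The policy knows neither the regimes nor the risk measures.

**Assumption 3.1.**

(a) The vectors $\xi_1,\dots,\xi_T$ are independent, with known finitely supported laws.

(b) The set $\mathcal X_t(x_{t-1},\xi_t)$ is nonempty and compact for every reachable $x_{t-1}$ and every $\xi_t$.

(c) There is a known $H>0$ such that, for every profile under consideration and every $t$, the function $V_t$ has oscillation at most $H$ over these pairs $(x_{t-1},\xi_t)$.

Parts (a) and (b) are as in [22]. The feasible sets vary continuously with $x_{t-1}$, so all minima below are attained. We write $\underline V_t=\min V_t$ and $\underline V_{T+1}=0$.

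Part (c) says that the system can recover from any state at bounded cost. For example, suppose $|c_tx_t|\le\bar c$, and that from any pair one can join, within $\tau$ stages, any policy started from any other pair. Then (c) holds for all profiles with $H=2\tau\bar c$. Some such condition is needed, because one irreversible decision can create regret of order $T$.

**Example 3.1 (exposure programs).** Choose $z_{t-1}\in[0,1]$ at stage $t-1$ and pay $z_{t-1}Y_t$ at stage $t$. Here $Y_t$ is a function of $\xi_t$ with $\min Y_t\le0\le\max Y_t$ and $\operatorname{osc}Y_t\le1$. This has the form above with $x_t=(z_t,1-z_t,z_{t-1})$. Since
$$V_t=z_{t-1}Y_t+\sum_{s>t}\min\{0,\rho_s(Y_s)\},\qquad Y_0:=0,\tag{3.1}$$
part (c) holds with $H=1$ for every profile.

Let $Y_t$ equal $1/4$ or $-3/4$ with equal probability. MARSRM and DR-MARSRM prescribe deterministic exposures, except possibly in an exact tie. If these exposures sum to $Z$, the regret at the root is $(T-Z)/4$ for a risk neutral DM and $Z/4$ for a DM using $\mathrm{CVaR}_{1/2}$. One of the two is at least $T/8$.

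### 3.2 Penalized Robust Subproblems

Fix a $(d,\varepsilon)$-dictionary with $0<\varepsilon\le1$. For $\lambda\in\mathbb R_+^N$, define
$$\phi_i(q)=\big(e(q,r_i)-\varepsilon\big)_+,\qquad \psi_\lambda(Y)=\max_{q\in\Delta}\Big\{qY-\sum_i\lambda_i\phi_i(q)\Big\}.$$
The map $\psi_\lambda$ is convex, monotone and translation equivariant, and $\psi_\lambda(Y)\le\max Y$.

**Proposition 3.1.** *For line tests $r_i=r_{a_i,b_i}$,*
$$\phi_i(q)=\Big(\sum_\xi\big(q(\xi)-b_ip(\xi)\big)_+-a_i-\varepsilon\Big)_+ .$$
*Thus $\psi_\lambda(Y)$ is the value of a linear program with $O(N|\Xi|)$ variables and constraints. Moreover, with $g$ ranging over all distortions,*
$$\psi_\lambda(Y)=\max_g\Big\{\rho_g(Y)-\sum_i\lambda_i\sup_u\big(g(u)-a_i-b_iu-\varepsilon\big)_+\Big\}.$$

**Proof.** The first formula follows from (2.4). Given $q$, let $g$ be the least concave majorant of the points $(p(A),q(A))$, $A\subset\Xi$. It is a distortion with the same penalties as $q$, and $\rho_g(Y)\ge qY$. Conversely, given $g$, a maximizer $q$ in (2.1) satisfies $q(A)\le g(p(A))$, so its penalties are no larger than those of $g$. $\square$

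In other words, $\psi_\lambda$ is a distributionally robust ARSRM in which the generalized moment conditions $\mathbb E_Q[g_s(u)]\le a_i+b_iu+\varepsilon$ are enforced by penalties.

For a block of stages $u,\dots,v$ and a general dictionary, consider
$$W_t(x_{t-1},\xi_t;\lambda)=\min_{y\in\mathcal X_t(x_{t-1},\xi_t)}\big\{c_ty+\psi_\lambda(W_{t+1}(y,\cdot\,;\lambda))\big\},\tag{3.2}$$
where the second term is absent at $t=v$. For a fixed initial pair, write $W(\lambda)=W_u(x_{u-1},\xi_u;\lambda)$. We need three properties of this program.

**Lemma 3.1.** *For every $Y$ and $\lambda$, there are numbers $\beta_i$ and functions $f_i$ with $0\le f_i\le\beta_i\le1$ such that, in every scenario,*
$$Y\le\psi_\lambda(Y)+\sum_i\lambda_iD_i,\qquad D_i:=f_i-r_i(f_i)-\varepsilon\beta_i .$$
*Moreover, $D_i\le1$ and $|D_i|\le2\beta_i$.*

**Proof.** By homogeneity, $\phi_i(q)$ is the maximum of $qD_i$ over all admissible $(f_i,\beta_i)$. Hence
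$$\psi_\lambda(Y)=\max_q\min_{(f_i,\beta_i)_i}q\Big(Y-\sum_i\lambda_iD_i\Big).$$
The objective is continuous, linear in $q$ and convex in the other variables, and both domains are compact and convex. Exchanging the maximum and minimum gives the inequality. The last bounds follow from $0\le r_i(f_i)\le\beta_i$. $\square$

**Lemma 3.2.** *The function $W$ is convex on $\mathbb R^N_+$. If all $\lambda_i>0$ and $-U\in\partial W(\lambda)$, then $0\le U_i\le v-u$ for all $i$.*

**Proof.** Let $\mathbb Q$ be a law of $(\xi_{u+1},\dots,\xi_v)$ with one-step conditional laws $q_t$, and put
$$U_i(\mathbb Q)=\mathbb E_{\mathbb Q}\sum_{t=u+1}^v\phi_i(q_t)\in[0,v-u].$$
Unrolling (3.2) gives
$$W(\lambda)=\min_x\max_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}\sum_{t=u}^vc_tx_t-\sum_i\lambda_iU_i(\mathbb Q)\Big\},\tag{3.3}$$
where $x$ ranges over the polytope of policies for the block.

A node $\nu$ contributes $\mathbb Q(\nu)\,\phi_i\big(\mathbb Q(\nu,\cdot)/\mathbb Q(\nu)\big)$ to $U_i(\mathbb Q)$, read as zero if $\mathbb Q(\nu)=0$. This is the perspective of a bounded continuous convex function, so $U_i$ is convex and continuous in $\mathbb Q$. We may therefore exchange the minimum and maximum in (3.3).

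After the exchange, $W$ is a maximum of affine functions of $\lambda$ with slopes $-U(\mathbb Q)$. Both claims follow. $\square$

In particular, an optimal dual law $\mathbb Q$ in (3.3) supplies the subgradient $-U(\mathbb Q)$.

**Lemma 3.3.** *Under Assumption 3.1, for every $\lambda$ and $u\le t\le v$,*
$$W_t\le\underline V_t-\underline V_{v+1}+H+H(v-t).\tag{3.4}$$
*If $\rho_{u+1}=\dots=\rho_v=\rho$ and $I$ satisfies (2.5) for $\rho$, then*
$$W(H\mathbf 1_I)\le\underline V_u-\underline V_{v+1}+H+2H\varepsilon(v-u).\tag{3.5}$$

**Proof.** Suppose that $\psi_\lambda(Y)\le\rho_s(Y)+\zeta$ whenever $\operatorname{osc}Y\le H$ and $u<s\le v$. We have $W_v\le V_v-\underline V_{v+1}$. Backward induction, applied with $Y=V_s(y,\cdot)$, gives
$$W_t\le V_t-\underline V_{v+1}+\zeta(v-t).$$
Also $V_t\le\underline V_t+H$, so it remains to identify $\zeta$.

Since $\psi_\lambda(Y)\le\max Y\le\rho_s(Y)+H$, we may always take $\zeta=H$. In the second case, (2.3) and (2.5) give
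$$qY\le\rho(Y)+2H\varepsilon+H\sum_{i\in I}\phi_i(q)\qquad(q\in\Delta).$$
So $\zeta=2H\varepsilon$ works for $\lambda=H\mathbf 1_I$. $\square$

### 3.3 Algorithm for Updating the Penalties

The update compares two quantities. The number $U_i$ is the marginal cost saving from trusting test $i$ more. The number $S_i$ is the realized gain of a sequence of bets against that test.

> **Algorithm 1.**
>
> **Input:** a $(d,\varepsilon)$-dictionary and the constant $H$.
>
> Set $M=2Hd$, $\eta=\varepsilon/8$, $\theta=\varepsilon/(32d)$ and $\mu=(1/N,\dots,1/N)$. Divide the stages into consecutive blocks of length $\lceil1/\varepsilon\rceil$, the last possibly shorter. For each block $u,\dots,v$:
>
> 1. Solve (3.2) from the current pair $(x_{u-1},\xi_u)$ with $\lambda=M\mu$, and choose $-U\in\partial W(\lambda)$.
> 2. For $t=u,\dots,v$, implement a minimizer $x_t$ in (3.2). If $t<v$, apply Lemma 3.1 to $Y=W_{t+1}(x_t,\cdot\,;\lambda)$. Then observe $\xi_{t+1}$ and record $D_{i,t+1}=D_i(\xi_{t+1})$.
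> 3. Put $S_i=\sum_{t=u+1}^vD_{i,t}$ and replace $\mu$ by
> $$\mu_i^+=(1-\theta)\,\mu_i\,\frac{1+\eta(U_i-S_i)}{1+\eta\,\mu(U-S)}+\frac\theta N .$$

Since $v-u\le1/\varepsilon$, Lemmas 3.1 and 3.2 give
$$0\le\eta U_i\le\tfrac18,\qquad \eta\sum_{t=u+1}^v|D_{i,t}|\le\tfrac14.\tag{3.6}$$
Hence $\mu$ remains a probability vector with entries at least $\theta/N$. With fixed tie-breaking, the algorithm defines a deterministic feasible policy.

### 3.4 Regret of Algorithm 1

**Theorem 3.1.** *Let Assumption 3.1 hold, and run Algorithm 1 with a $(d,\varepsilon)$-dictionary for $\mathcal R$. For every $m$ and every $\boldsymbol\rho\in\mathcal R^{(m)}$, its policy $x$ satisfies*
$$\operatorname{Reg}(x,\boldsymbol\rho)\le4H\varepsilon T+\frac{18Hmd}{\varepsilon}\ln\frac{32Nd}{\varepsilon}.$$

**Proof.** Fix the profile and a node at stage $t_0$. At this node and each descendant, choose a maximizer in (2.1) for the next nested risk. This gives a law on the subtree, with expectation $\mathbb E^*$ and conditional laws in $\mathcal U(\rho_t)$, such that
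$$R_{t_0}(x)=\mathbb E^*\sum_{t\ge t_0}c_tx_t.$$

Call a block *exceptional* if it contains $t_0$, or if it comes later and meets two regimes. There are at most $m$ exceptional blocks. The other later blocks are *regular*. There are at most $\varepsilon T$ of them, and they form at most $m$ runs of consecutive blocks, each within one regime.

Define the *overhead* of a block ending at $v$ as
$$\sum_{s=t}^vc_sx_s-(\underline V_t-\underline V_{v+1}),$$
where $t$ is its first stage not before $t_0$. The subtracted terms telescope to $\underline V_{t_0}\le V_{t_0}$. It is therefore enough to bound the expected total overhead.

*Step 1: one block.* Along the policy, Lemma 3.1 gives $c_sx_s\le W_s-W_{s+1}+M\sum_i\mu_iD_{i,s+1}$ for $s<v$, and $c_vx_v=W_v$. Summing,
$$\sum_{s=t}^vc_sx_s\le W_t+M\sum_{s=t+1}^v\sum_i\mu_iD_{i,s}.\tag{3.7}$$
By (3.4), an exceptional block has overhead at most $H+(H+M)/\varepsilon\le4Hd/\varepsilon$.

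For a regular block, let $\rho$ be the risk measure of its regime and $I$ the index set from (2.5). Lemma 3.2 gives
$$W(M\mu)\le W(H\mathbf 1_I)+H\sum_{i\in I}U_i-M\mu U.$$
Together with (3.5) and (3.7), this bounds the overhead by
$$3H+H\sum_{i\in I}U_i-M\mu(U-S).\tag{3.8}$$

*Step 2: bets against a valid test.* Fix a regular block and $i\in I$. Let $Z_t=1-\eta\sum_{s=u+1}^tD_{i,s}$, which lies in $[3/4,5/4]$. Condition on the history up to $t-1$, and let $\beta$ be the number in Lemma 3.1 that defines $D_{i,t}$.

Since $\rho\le r_i$, the conditional mean of $D_{i,t}$ is at most $-\varepsilon\beta$. Also $D_{i,t}^2\le4\beta$. Using $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, we get
$$\mathbb E^*\Big[\ln\frac{Z_t}{Z_{t-1}}\ \Big|\ \xi_0,\dots,\xi_{t-1}\Big]\ge\frac{\eta\beta}{Z_{t-1}}\Big(\varepsilon-\frac{4\eta}{Z_{t-1}}\Big)\ge0.$$
Thus $\mathbb E^*\ln Z_v\ge0$. By (3.6), $\ln(Z_v+\eta U_i)\ge\ln Z_v+\eta U_i/2$. Hence
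$$\mathbb E^*\ln\big(1+\eta(U_i-S_i)\big)\ge\tfrac\eta2\,\mathbb E^*U_i.\tag{3.9}$$

*Step 3: one run.* The update rule implies
$$\eta\,\mu(U-S)\ge\ln\big(1+\eta\,\mu(U-S)\big)\ge\ln\big(1+\eta(U_i-S_i)\big)-2\theta+\ln\frac{\mu_i}{\mu_i^+}.$$
Sum over a run of $k$ regular blocks and apply (3.9). For every $i\in I$,
$$\mathbb E^*\sum_{\rm run}\mu(U-S)\ge\frac12\,\mathbb E^*\sum_{\rm run}U_i-\frac1\eta\Big(2\theta k+\ln\frac N\theta\Big).$$

Choose the $i\in I$ for which $\mathbb E^*\sum_{\rm run}U_i$ is largest. Since $M/2=Hd\ge H|I|$, its contribution cancels the middle term of (3.8). The expected overhead of the run is thus at most
$$3Hk+\frac M\eta\Big(2\theta k+\ln\frac N\theta\Big)=4Hk+\frac{16Hd}\varepsilon\ln\frac N\theta.$$
Add the runs and the exceptional blocks, and use $\ln(N/\theta)\ge2$. $\square$

## 4 The Price of Preference Ambiguity

### 4.1 Upper Bounds

**Theorem 4.1.** *Let Assumption 3.1 hold and $T\ge3$.*

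*(i) If $mL^3\le T$, there is a policy $x$ such that*
$$\operatorname{Reg}(x,\boldsymbol\rho)\le CH\,m^{2/5}L^{1/5}T^{3/5}\qquad\text{for all }\boldsymbol\rho\in\mathcal S_\kappa^{(m)}.$$

*(ii) If $mL^3\ln T\le T$, Algorithm 1 attains this bound up to a factor $(\ln T)^{2/5}$, using at most $CT$ line tests and blocks of at most $\lceil T^{2/5}\rceil$ stages.*

*(iii) For $T\ge T_0(\kappa)$, there is a policy $x$ such that $\operatorname{Reg}(x,\boldsymbol\rho)\le CHLT/(\ln T)^2$ for all $\boldsymbol\rho\in\mathcal C_\kappa^{(1)}$.*

**Proof.** Apply Theorem 3.1 to the corresponding part of Proposition 2.1. In each case, the hypothesis on $T$ ensures $\varepsilon\le1/L$.

For (i), take $\varepsilon=L^{1/5}(m/T)^{2/5}$. Then $\ln(32N/\varepsilon)\le C\sqrt{L/\varepsilon}$ and $m\sqrt L\,\varepsilon^{-3/2}=\varepsilon T$. The regret is at most $CH\varepsilon T$.

For (ii), take $\varepsilon=L^{1/5}(m\ln T/T)^{2/5}$. Then $N\le CL^{3/5}T^{4/5}\le CT$ and $\ln(32Nd/\varepsilon)\le C\ln T$. The regret is again at most $CH\varepsilon T$.

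For (iii), take $\varepsilon=CL/(\ln T)^2$ with $C$ large enough that $\ln N\le\sqrt T$. The second term in Theorem 3.1 is then of lower order. $\square$

**Remark 4.1 (the holistic problem).** Let $\mathcal Q$ be any set of distributions of a random profile in $\mathcal S_\kappa^{(m)}$. Because $V_0\le R_0(x')$ for every policy $x'$, the policy in (i) satisfies
$$\sup_{Q\in\mathcal Q}\mathbb E_QR_0(x)\le\inf_{x'}\sup_{Q\in\mathcal Q}\mathbb E_QR_0(x')+CHm^{2/5}L^{1/5}T^{3/5}.$$
No rectangularity is required, and the same policy serves every $\mathcal Q$.

**Remark 4.2 (state-dependent preferences).** Suppose each realization of $\xi_{t-1}$ carries one of $J$ known labels, and within a regime $\rho_t$ is an unknown function of the label. Section 3 argues node by node, so it allows both $\rho_t$ and the tests to depend on $\xi_{t-1}$. Take one copy of each line test per label, acting as $Y\mapsto\max Y$ at the other labels. This multiplies $d$ and $N$ by $J$, so (ii) holds with $mJ$ in place of $m$.

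### 4.2 Lower Bounds

We use the exposure programs of Example 3.1. Multiplying their costs by $H$ gives the bounds for general $H$.

Suppose that on a set of active stages we have $\rho_t(Y_t)=\varepsilon\omega_t$ with $\omega_t\in\{-1,1\}$, and that $Y_t=0$ elsewhere. Choose $q_t\in\mathcal U(\rho_t)$ attaining $\rho_t(Y_t)$. By (2.1), the nested risk is at least the expected cost under the product of the laws $q_t$. With expectation taken under that product, (3.1) gives
$$R_0(x)-V_0\ge\frac\varepsilon2\sum_{t\ \rm active}\mathbb E\big[1+\omega_t(2z_{t-1}-1)\big].\tag{4.1}$$

**Lemma 4.1.** *Let $d\ge L$ be an integer and $\varepsilon=L/(72d^2)$. There are $u_j\in(0,1)$ and $\pi_j\in[2/3,5/6]$, $j\in[d]$, such that every $\omega\in\{-1,1\}^d$ has a distortion $g_\omega\in\mathcal G_\kappa$ with $g_\omega(u_j)=\pi_j+\varepsilon\omega_j$ for all $j$.*

**Proof.** Put $h=L/(2d)$ and $\gamma=1/(6d)$, so that $2\varepsilon=\gamma h/3$. For $j=0,\dots,2d$, let $u_j=e^{jh}/\kappa$ and $\pi_j=2/3+j\gamma$. Thus $u_{2d}=\pi_{2d}=1$. Set $\omega_j=0$ for $j\notin[d]$, and let $g_\omega$ interpolate $(0,0)$ and the points $(u_j,\pi_j+\varepsilon\omega_j)$ linearly.

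The first slope is $2\kappa/3$. The second is at most $\kappa\gamma(1+h/3)/h\le4\kappa/(9L)$, which is smaller. From $u_0$ onward, successive interval lengths have ratio $e^h$. The increments are positive, and successive increments have ratio at most
$$\frac{1+h/3}{1-h/3}\le1+h\le e^h.$$
So the slopes are positive and nonincreasing. $\square$

The next theorem allows a whole menu of policies. This covers prior elicitation, since $n$ yes/no answers select among at most $2^n$ policies.

**Theorem 4.2.** *Let $mL^3\le T$ and $0\le n\le m^{4/5}L^{2/5}T^{1/5}/16$. There is an exposure program with at most two scenarios per stage that has the following property. For every menu of at most $2^n$ policies, there is a profile in $\mathcal S_\kappa^{(m)}$ under which every policy $x$ in the menu satisfies*
$$R_0(x)-V_0\ge c\,m^{2/5}L^{1/5}T^{3/5}.$$

**Proof.** Put $\tau=T/m\ge L^3>2$, $d=\lceil L^{2/5}\tau^{1/5}\rceil$ and $k=\lfloor\tau/d\rfloor$. Then $L\le d\le\lceil\tau^{1/3}\rceil\le\tau$ and $T/2\le mdk\le T$. With $\varepsilon$ as in Lemma 4.1, we have $k\varepsilon^2\le72^{-2}$.

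Divide stages $1,\dots,mdk$ into $m$ regimes, each consisting of $d$ groups of $k$ stages. In group $j$ of any regime, let $\xi_t$ be Bernoulli with parameter $u_j$, and let $Y_t=\xi_t-\pi_j$. The remaining stages are inactive and belong to the last regime.

For $\omega\in\{-1,1\}^{m\times d}$, use the distortion $g_{\omega_l}$ in regime $l$. In group $(l,j)$ we then have $\rho_t(Y_t)=\varepsilon\omega_{lj}$, and $q_t$ is Bernoulli with parameter $\pi_j+\varepsilon\omega_{lj}$.

Draw $\omega$ uniformly, and then draw the $\xi_t$ independently from these laws $q_t$. Let $\iota(\omega)$ index a best policy in the menu for $\omega$. The exposures of that policy are functions of $\Theta=(\iota,\xi_1,\dots,\xi_{mdk})$.

The relative entropy of $q_t$ from the Bernoulli law with parameter $\pi_j$ is at most $\varepsilon^2/(\pi_j(1-\pi_j))\le8\varepsilon^2$. Write $\mathsf I$ for mutual information. Independence of the signs gives
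$$\sum_{l,j}\mathsf I(\omega_{lj};\Theta)\le\mathsf I(\omega;\Theta)\le n\ln2+8mdk\varepsilon^2\le\frac{md}8,$$
where we used $n\le md/16$.

By Pinsker's inequality, $|\mathbb E[\omega_{lj}(2z_{t-1}-1)]|\le\sqrt{2\,\mathsf I(\omega_{lj};\Theta)}$. By Jensen's inequality, these bounds average to at most $1/2$. So (4.1) shows that the regret of the best policy, averaged over $\omega$, is at least
$$\frac{\varepsilon mdk}4\ge\frac{LT}{576d^2}\ge\frac{m^{2/5}L^{1/5}T^{3/5}}{2304}.\qquad\square$$

A supremum of SRMs can encode an independent sign at every stage, which leads to a much larger price.

**Theorem 4.3.** *For every $T\ge2$ there is an exposure program in which every policy $x$ satisfies $R_0(x)-V_0\ge cT/(\ln T)^2$ for some profile in $\mathcal C_\kappa^{(1)}$.*

**Proof.** Let $d=\lceil16\ln T\rceil$ and $K=4d$. There are $a_1,\dots,a_T\in\{-1,1\}^d$ with $a_sa_t\le d/2$ for $s\ne t$. Indeed, by Hoeffding's inequality a random pair violates this with probability at most $e^{-d/8}\le T^{-2}$.

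Form $w_t\in\{-1,1\}^K$ by replacing each entry $\alpha$ of $a_t$ with $\alpha(1,-1,-1,1)$. Then $w_t$ is orthogonal to every affine sequence. For $\alpha\in[0,1]$, define
$$y^{t,\alpha}_k=\frac{2k-1+\alpha w_{t,k}}K,\qquad k\in[K].$$
This sequence is nondecreasing, has mean $1$ and lies in $[0,2]$. It is therefore a step spectrum, whose SRM we denote by $\rho^{t,\alpha}$. It is also a sorted loss on $K$ equally likely scenarios. Orthogonality gives
$$\rho^{s,\alpha}(y^{t,1})=\pi+\frac{\alpha\,a_sa_t}{K^2d},\qquad \pi:=K^{-3}\sum_k(2k-1)^2.$$

For $\omega\in\{-1,1\}^T$, put $\alpha_t=(3+\omega_t)/4\ge1/2$. Use the same risk measure $\rho_\omega=\max_s\rho^{s,\alpha_s}\in\mathcal C_\kappa$ at all stages. At the loss $y^{t,1}$, the maximum is attained by $s=t$. Hence
$$Y_t=\frac12\Big(y^{t,1}-\pi-\frac3{4K^2}\Big)\quad\text{satisfies}\quad\rho_\omega(Y_t)=\frac{\omega_t}{8K^2}.$$
These losses define an exposure program, since $\operatorname{osc}Y_t\le1$ and $\rho^{t,3/4}(Y_t)=0$.

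By the rearrangement inequality we may take $q_t=y^{t,\alpha_t}/K$, which depends on $\omega$ only through $\omega_t$. For uniform $\omega$, the exposure $z_{t-1}$ is thus independent of $\omega_t$. Averaging (4.1) gives regret at least $T/(16K^2)$. $\square$

## 5 Multistage Asset Allocation with Transaction Costs

We now consider the application in [22], with its budget constraint written as an inequality. Let $|\cdot|$ be the $1$-norm. The portfolios satisfy
$$x_t\ge0,\qquad |x_0|\le1,\qquad |x_t|+\nu|x_t-x_{t-1}|\le\xi_tx_{t-1},$$
and the stage cost is $-|x_t|$. The vectors of gross returns $\xi_t$ are independent and finitely supported, with entries in $[\underline\xi,\bar\xi]$. The fee rate satisfies $0\le\nu<\underline\xi$. Put $\Gamma=\bar\xi(1+\nu)/(\underline\xi-\nu)$.

For a constant preference $\rho_g$, let $J_g(x)=-R_0(x)$ be the risk-adjusted total wealth, and let $J_g^*$ be its maximum. Since wealth compounds, we compare these values by their ratio. The upper bound uses the capital-splitting idea of Cover [7], which Blum and Kalai [3] extended to transaction costs.

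**Theorem 5.1.** *Let $L^3\le T$.*

*(i) There is a policy $x$ such that $J_g(x)\ge\exp(-C\Gamma(LT)^{1/3})\,J_g^*$ for all $g\in\mathcal G_\kappa$.*

*(ii) For $T$ larger than an absolute constant, there is a market with two assets, $\nu=0$ and $\Gamma\le3$, in which every policy $x$ satisfies $J_g(x)\le\exp(-c(LT)^{1/3})\,J_g^*$ for some $g\in\mathcal G_\kappa$.*

**Proof.** (i) Write $\mathcal E_g(Y)=-\rho_g(-Y)$. Given $x_t$, let $Y\ge0$ be the optimal continuation value under $g$, as a function of $\xi_{t+1}$.

Every feasible next portfolio has norm at most $\bar\xi|x_t|$. Every nonnegative portfolio of norm at most $(\underline\xi-\nu)|x_t|/(1+\nu)$ is feasible. Optimal values are positively homogeneous in the portfolio, so $\max Y\le\Gamma\min Y$. If $\|g-g'\|_\infty\le\varepsilon$, then (2.2) gives
$$\mathcal E_g(Y)\le(1+\varepsilon\Gamma)\,\mathcal E_{g'}(Y).$$

By backward induction, the dynamic programming policy $x^g$ satisfies $J_{g'}(x^g)\ge e^{-\varepsilon\Gamma T}J_g^*$. Applying this in both directions gives $J_g(x^{g'})\ge e^{-2\varepsilon\Gamma T}J_g^*$.

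Choose one $g'$ from each of the $N$ cells in Lemma 2.1, and let $x$ be the average of the policies $x^{g'}$. It is feasible by convexity, and at every node its wealth is at least $1/N$ times that of each $x^{g'}$. Hence
$$J_g(x)\ge\exp\big(-2\varepsilon\Gamma T-C\sqrt{L/\varepsilon}\big)J_g^*.$$
Take $\varepsilon=L^{1/3}T^{-2/3}\le1/L$.

(ii) Let $d=\lfloor(LT/144)^{1/3}\rfloor$. For large $T$ we have $d\ge L$. Take $\varepsilon,u_j,\pi_j,g_\omega$ from Lemma 4.1, and put $k=\lceil1/\varepsilon\rceil$. Then $dk\le T$, and $\varepsilon\le1/(72d)$ tends to zero.

Form $d$ consecutive groups of $k$ stages. In group $j$, let $X_t$ be a Bernoulli variable with parameter $u_j$, minus $\pi_j$. Let $X_t=0$ afterwards. The two assets return $3$ and $3(1-X_t)\in[2,6]$.

Let $z_t$ be the fraction of wealth held in the second asset, and put $F_t=\prod_{s\le t}(1-z_{s-1}X_s)$. Then $|x_t|\le3^tF_t$, and this bound at least doubles at each stage. So $\sum_t|x_t|\le2\cdot3^TF_T$.

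Let $\mathbb P_\omega$ and $\mathbb P_0$ be the product laws with Bernoulli parameters $\pi_j+\varepsilon\omega_j$ and $\pi_j$, respectively. By (2.1),
$$J_{g_\omega}(x)\le2\cdot3^T\,\mathbb E_\omega F_T .$$
Holding the second asset exactly in the groups with $\omega_j=-1$ gives
$$J^*_{g_\omega}\ge3^T(1+\varepsilon)^{k\,\#\{j:\,\omega_j=-1\}}.$$

Under $\mathbb P_0$, the variable $X_t$ in group $j$ has mean zero and variance $v_j\ge5/36$. Thus $d\hat{\mathbb P}=F_T\,d\mathbb P_0$ defines a probability law. With products taken over group $j$, put
$$A_j=\prod_t(1+\varepsilon X_t/v_j),\qquad B_j=(1+\varepsilon)^{-k}\prod_t(1-\varepsilon X_t/v_j).$$
The one-step density of $\mathbb P_\omega$ with respect to $\mathbb P_0$ is $1+\omega_j\varepsilon X_t/v_j$. Therefore
$$2^{-d}\sum_\omega\frac{J_{g_\omega}(x)}{J^*_{g_\omega}}\le2\,\hat{\mathbb E}\prod_{j=1}^d\frac{A_j+B_j}2.\tag{5.1}$$

Under $\hat{\mathbb P}$ the one-step density is $1-z_{t-1}X_t\le2$. So the conditional mean of $(1\pm\varepsilon X_t/v_j)^2$ is at most $1\mp2\varepsilon z_{t-1}+15\varepsilon^2$. Given the history before group $j$, both $A_j^2$ and $B_j^2$ therefore have mean at most $(1+15\varepsilon^2)^k\le e^{30\varepsilon}$.

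Also $A_jB_j\le(1+\varepsilon)^{-k}\le1/2$ on every path. By the Cauchy–Schwarz inequality, the conditional mean of $(A_j+B_j)/2$ is at most $\frac12\sqrt{2e^{30\varepsilon}+1}$, which is below $0.9$ for large $T$. Hence (5.1) is at most $2\cdot0.9^d$. $\square$

## 6 Concluding remarks

In a system that can recover from its decisions, one policy is nearly optimal for all nested spectral preferences at once. For a fixed preference its loss per stage is of order $T^{-2/5}$, and this cannot be improved. Algorithm 1 shows one way to update moment conditions over time, as asked in [22], together with what is gained by doing so. Theorem 4.3 shows that the extension to LICRMs has a substantial cost, even though each LICRM is a supremum of SRMs.

The results concern nested risk and long horizons, and we have not optimized the constants. Theorem 4.1(ii) counts exact primal and dual solutions of multistage programs. It does not bound the arithmetic cost of solving them, which is hard in general [8]. We do not know whether its logarithmic factor can be removed with polynomially many tests.

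## References

[1] C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *J. Banking & Finance* 26 (2002).

[2] A. Appel, V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820 (2025).

[3] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35 (1999).

[4] C. Boutilier, R. Patrascu, P. Poupart, D. Schuurmans. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170 (2006).

[5] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17 (1976).

[6] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66 (2007).

[7] T. M. Cover. Universal portfolios. *Math. Finance* 1 (1991).

[8] M. Dyer, L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.* 106 (2006).

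[9] E. Delage, J. Y.-M. Li. Minimizing risk exposure when the choice of a risk measure is ambiguous. *Management Sci.* 64 (2018).

[10] D. Denneberg. *Non-Additive Measure and Integral*. Kluwer (1994).

[11] V. Guigues, W. Römisch. SDDP for multistage stochastic linear programs based on spectral risk measures. *Oper. Res. Lett.* 40 (2012).

[12] M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning* 32 (1998).

[13] S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.* 3 (2001).

[14] M. Li, X. Tong, H. Xu. Randomization of spectral risk measure and distributional robustness. arXiv:2212.08871 (2022).

[15] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2 (1988).

[16] J. Liu, Z. Chen, H. Xu. Multistage utility preference robust optimization. Preprint (2021).

[17] A. Philpott, V. de Matos, E. Finardi. On solving multistage stochastic programs with coherent risk measures. *Oper. Res.* 61 (2013).

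[18] G. Shafer, V. Vovk. *Game-Theoretic Foundations for Probability and Finance*. Wiley (2019).

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer (2009).

[20] S. Wang, N. Si. Non-rectangular average-reward robust MDPs: optimal policies and their transient values. arXiv:2603.00945 (2026).

[21] W. Wang, H. Xu. Robust spectral risk optimization when information on risk spectrum is incomplete. *SIAM J. Optim.* 30 (2020).

[22] Q. Wu, H. Xu, H. Zheng. Multistage robust average randomized spectral risk optimization. arXiv:2409.00892 (2024).
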